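# Local Marginals and the Total Variation of Distributional Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation of a family of node distributions is defined through an optimal joint coupling, and in practice it is replaced by a local proxy. We determine what is lost when the proxy sees $r+1$ nodes at a time and the labels carry an arbitrary metric. On every graph, the worst loss equals the distortion of random embeddings into graphs of treewidth at most $r$. We then prove a dichotomy for every $r\ge2$ and every minor-closed class. On $n$ nodes, the loss is $\Theta(\log n)$ if the class contains arbitrarily deep recursive expansions of graphs of treewidth greater than $r$. Otherwise it is $O(\log^{2/3}n\,(\log\log n)^2)$. The second bound cannot be replaced by a constant, because loss $\Omega(\sqrt{\log n})$ occurs for every $r\ge2$. The embedding dichotomy also holds for planar and many other targets.

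## I. Introduction

We study the smoothness of a graph signal that assigns a probability distribution to each node, such as the output of a node classifier. Ji, Lee, Zhao, Tay and Yang [1] measure it by the least expected variation of a random labeling with the given marginals. This involves a joint distribution on all nodes, so they use covers by spanning trees to compare it with an edgewise proxy.

For the discrete label metric, the two quantities differ by a factor of at most $2$ [2]. Labels often have a richer geometry, coming from a taxonomy or an embedding, and then the factor can be logarithmic [3], [4]. The standard remedy is to use consistent marginals on sets of $r+1$ nodes. This is the Sherali–Adams relaxation, which is exact on graphs of treewidth at most $r$ [5]. We ask on which other graphs it helps.

Our first result identifies this question with one about random embeddings of graph metrics into treewidth $r$. Recursive edge replacement is a known obstruction to such embeddings [6]–[8]. On the positive side, constant distortion is known for particular classes, including $k$-outerplanar graphs [9] and graphs of bounded pathwidth [10].

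Our main result is a converse to the recursive lower bounds, valid for all minor-closed classes. Recursive edge replacement is the only cause of logarithmic distortion, and in its absence the distortion falls by a power of $\log n$. We also show that the converse with constant distortion is false for every $r\ge2$.

Section II introduces local total variations and relates them to embeddings. Section III states the dichotomy and discusses related work. Section IV gives examples and Section V concludes. The proofs are in the appendices.

## II. Distributional graph signals and local marginals

### A. Preliminaries and total variation

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes and edge weights $c_e>0$. Let $(\mathbb S,d_{\mathbb S})$ be a finite metric space of labels, and let $\mathscr N=(\mu_v)_{v\in V}$ be distributions on $\mathbb S$. Their *total variation* is
$$
\mathcal T_G(\mathscr N)=\min_{\mu}\ \mathbb E_{x\sim\mu}\sum_{uv\in E}c_{uv}\,d_{\mathbb S}(x_u,x_v),
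$$
where $\mu$ ranges over distributions on $\mathbb S^V$ with marginals $\mathscr N$. With unit weights, this is the definition of [1] applied to the metric $\sqrt{d_{\mathbb S}}$.

### B. Local marginals

**Definition 1.** A *local family of order $r\ge1$* consists of distributions $\mu_A$ on $\mathbb S^A$, for $1\le|A|\le r+1$, such that $\mu_A$ is the marginal of $\mu_B$ whenever $A\subset B$. Let $\mathcal T_G^{(r)}(\mathscr N)$ be the minimum of
$$
\sum_{uv\in E}c_{uv}\,\mathbb E_{\mu_{\{u,v\}}}d_{\mathbb S}(x_u,x_v)
$$
over local families extending $\mathscr N$. The *loss* $\gamma_r(G)$ is the least number such that $\mathcal T_G\le\gamma_r(G)\,\mathcal T_G^{(r)}$ for all $c$, $\mathbb S$ and $\mathscr N$.

Clearly $\mathcal T_G^{(r)}\le\mathcal T_G$. For the discrete metric and unit weights, $2\mathcal T_G^{(1)}$ is the $\ell^1$ total variation of [1].

### C. Hosts

A *located graph* is a multigraph whose vertices are assigned points, not necessarily distinct, of a metric space. The length $|e|$ of an edge is the distance between the locations of its ends. A *host* for a weighted located graph $M$ is a finite connected located graph $H$ with a location-preserving map $\phi:V(M)\to V(H)$. Its cost is
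$$
\operatorname{cost}(H)=\sum_{uv\in E(M)}c_{uv}\,d_H(\phi u,\phi v).
$$

Given lengths $\ell_e>0$, we locate $G$ in its own shortest-path metric $d$. Every host then satisfies $d_H(\phi u,\phi v)\ge d(u,v)$.

**Definition 2.** The *distortion* of $G$ into a class $\mathcal H$ is
$$
\delta_{\mathcal H}(G)=\sup_{c,\ell}\ \inf_{H\in\mathcal H}\frac{\operatorname{cost}(H)}{\sum_e c_e\ell_e}.
$$
We write $\delta_r$ when $\mathcal H$ is the class of graphs of treewidth at most $r$.

By the minimax theorem, this is the best expected stretch of a random host, for the worst choice of lengths.

**Theorem 1.** *For every $G$ and every $r\ge1$, we have $\gamma_r(G)=\delta_r(G)$.*

The proof is in Appendix A. The random trees of [11], with each cluster located at one of its points, are hosts. Hence $\gamma_r(G)=O(\log n)$ for all $G$.

## III. Total variation on minor-closed classes

### A. Recursive expansions

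A *network* is a connected graph $N$ with two poles $s\ne t$ in which every edge lies on an $s$–$t$ path. Replacing an edge by a network means identifying its ends with the poles, in either order, and discarding the edge.

**Definition 3.** A *piece* for $\mathcal H$ is a network that is not in $\mathcal H$. An *expansion of depth $0$* is a single edge. An *expansion of depth $m+1$* is obtained from a piece by replacing every edge with an expansion of depth $m$. Different edges may receive different expansions. The *depth* $\operatorname{dep}_{\mathcal H}(G)$ is the largest depth of an expansion that is a minor of $G$.

We write $\operatorname{dep}_r$ for the treewidth-$r$ target. For a class $\mathcal F$, let $\gamma_r(\mathcal F,n)$ be the largest loss among its connected members with at most $n$ nodes.

**Theorem 2.** *Let $r\ge2$ and let $\mathcal F$ be minor-closed.*

1. *If $\operatorname{dep}_r$ is unbounded on $\mathcal F$, then $\gamma_r(\mathcal F,n)=\Theta(\log n)$.*
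2. *Otherwise, $\gamma_r(\mathcal F,n)=O\big(\log^{2/3}n\,(\log\log n)^2\big)$.*

A more general result is stated in Appendix B. Its upper bound, which is the main work, is proved in Appendix C.

### B. Bounded depth with unbounded loss

Fix $r\ge2$. In $K_{r+2}$, choose two poles and an edge disjoint from them, called the *rung*. Let $W_0$ be a single edge. To form $W_{m+1}$, keep the rung and replace every other edge of $K_{r+2}$ with two copies of $W_m$ in series. Let $\mathcal W_r$ be the class of minors of these graphs.

**Theorem 3.** *Every graph in $\mathcal W_r$ has $\operatorname{dep}_r\le1$, but $\gamma_r(\mathcal W_r,n)=\Omega(\sqrt{\log n})$.*

A rung of relative length $\varepsilon$ and weight $\varepsilon$ adds only $\varepsilon^2$ to $\sum c_e\ell_e$, while either cutting or contracting it costs about $\varepsilon$. This difference accumulates over the levels.

### C. Further discussions

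The proof of Theorem 2 assigns to each edge, at each scale, a rank that records the recursive structure around it. Bounded depth means that the rank changes at only boundedly many scales. After a random coarsening, every minor formed by the edges of unchanged rank lies in the target class. The other edges are then removed at a cost polynomial in the number of scales treated together.

*More on related works.* The relaxation $\mathcal T_G^{(1)}$ is studied in metric labeling [2]–[4] and in pairwise multi-marginal transport [12]. Exactness of Sherali–Adams relaxations for a given constraint structure is characterized in [13]. Theorem 1 concerns the ratio when exactness fails. Its upper bound is the usual junction-tree construction. Its lower bound uses finite, locally tree-like covers in the spirit of [14], [15].

Part 1 of Theorem 2 is a variant of the recursive lower bounds in [6]–[8]. Chakrabarti, Jaffe, Lee and Vincent [8] showed that a class closed under 2-sums embeds with constant distortion into a minor-closed class only if it is contained in that class. Lee and Sidiropoulos [10] contrast this with positive results for classes not closed under 2-sums. Recent work gives logarithmic stretch with spanning trees [16], and embeds planar graphs into treewidth that grows with $n$ [17]. Here the target is fixed.

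Appendix C borrows exponential-shift clustering [18], random shifts attached to a cover [19], the deferral of edges to later scales [20], region growing [21], and pendant copies as in the peeling lemma of [22].

## IV. Examples

**Example 1.** Planar graphs have unbounded $\operatorname{dep}_r$, since a large grid with poles on its outer face is a piece. Their loss is therefore $\Theta(\log n)$ for every fixed $r$. On graphs of treewidth $r+1$, the order-$r$ loss is also $\Theta(\log n)$, although order $r+1$ is exact.

**Example 2.** Let $\mathcal F$ exclude as a minor the graph obtained from $K_4$ by replacing each edge with a path of $p\ge2$ edges. Every piece has a pole-to-pole path with at least two edges, so $\operatorname{dep}_2$ is bounded on $\mathcal F$. Appendix B shows that $\mathcal W_2\subseteq\mathcal F$. Thus $\gamma_2(\mathcal F,n)$ lies between $\Omega(\log^{1/2}n)$ and $\log^{2/3+o(1)}n$.

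## V. Conclusion

We have identified the loss of every local total variation, and classified the minor-closed classes on which it is logarithmic for $r\ge2$. We have not determined the best exponent in the second case of Theorem 2, which lies in $[1/2,2/3]$. Nor have we classified the classes with constant loss. By Theorem 3, that requires further obstructions.

## Appendix A. Proof of Theorem 1

*Upper bound.* Take an optimal local family and put $\varrho(u,v)=\mathbb E_{\mu_{\{u,v\}}}d_{\mathbb S}(x_u,x_v)$. For $r\ge2$, consistency on triples makes $\varrho$ a pseudometric. For $r=1$, the same holds if every pair is coupled optimally. Set $\ell_{uv}=\varrho(u,v)+\varepsilon$ on the edges, so that $\varrho\le d$.

Let $H$ be a host of treewidth at most $r$, with location map $\pi$. Give each bag $X$ of a tree decomposition the law of $(x_{\pi a})_{a\in X}$ under $\mu_{\pi(X)}$. These laws agree on intersections, so they glue along the tree to a random labeling $y$ of $H$. The labels $y_{\phi v}$ have marginals $\mathscr N$. Summing along shortest paths gives
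$$
\mathbb E\,d_{\mathbb S}(y_{\phi u},y_{\phi v})\le d_H(\phi u,\phi v).
$$
Optimizing $H$ and letting $\varepsilon\to0$ gives $\gamma_r\le\delta_r$.

*Lower bound.* We use the following theorem of Herwig and Lascar [14, Theorem 3.3].

> Let $P_1,\dots,P_n$ be finitely generated subgroups of a free group of finite rank. Consider a finite system of equations $xP_i=ygP_i$, with unknowns $x,y$ and constants $g$. If it has no solution, there are finite-index subgroups $Q_i\supseteq P_i$ such that it has no solution with the $Q_i$ in place of the $P_i$.

Fix $c$ and $\ell$, and let $\Theta$ be the infimum of the costs of hosts of treewidth at most $r$. Let $\mathbb F$ be the free group on generators $g_{A,B}$, for $\emptyset\ne A\subsetneq B\subseteq V$ with $|B|\le r+1$. Put $g_{A,A}=1$ and write $v$ for $\{v\}$. Let $P_v$ be generated by the elements
$$
g_{v,A}\,g_{A,B}\,g_{v,B}^{-1},\qquad v\in A\subsetneq B.
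$$

For subgroups $Q_v\supseteq P_v$, define a located graph $Y(Q)$. Its vertices located at $v$ are the pairs $(v,\omega Q_v)$. For each $A$ and $\omega\in\mathbb F$, define a bag
$$
Z(A,\omega)=\{(v,\omega g_{v,A}^{-1}Q_v):v\in A\}.
$$
The edges are the bags of size two. By the choice of $P_v$,
$$
Z(A,\omega)\subseteq Z(B,\omega g_{A,B}).\tag{1}
$$

Join $(A,\omega)$ to $(B,\omega g_{A,B})$ whenever $A\subsetneq B$. Since $\mathbb F$ is free, this gives a forest. For $Q=P$, the nodes whose bags contain $(v,\omega P_v)$ form a connected set. Indeed, each equals or is adjacent to a node $(v,\omega p)$ with $p\in P_v$, and the generators of $P_v$ connect these nodes through such bags. Hence every finite subgraph of $Y(P)$ has treewidth at most $r$.

Let $X$ be a finite graph located in $V$, with adjacent vertices at distinct locations. It has a location-preserving homomorphism to $Y(Q)$ exactly when the equations
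$$
x_aQ_{\pi a}=y_{ab}\,g_{\pi a,\{\pi a,\pi b\}}^{-1}\,Q_{\pi a}
$$
are solvable, with one equation for each end $a$ of each edge $ab$. Put $R=\Theta/\min c_e$. Apply the quoted theorem to the finitely many connected $X$ with at most $|E|R/\min\ell_e$ edges, and intersect the resulting subgroups. This gives finite-index $Q_v$ such that any of these $X$ that maps to $Y(Q)$ also maps to $Y(P)$.

Let $\mathbb S$ be the vertex set of $Y(Q)$, with its path metric truncated at $R$. Choose $\omega$ uniformly modulo a finite-index normal subgroup contained in every $Q_v$, and let $\mu_A$ be the law of $Z(A,\omega)$. By (1), this is a local family. Its value is at most $\sum c_e\ell_e$.

Any labeling in the support of a joint coupling gives each $v$ a label located at $v$. Suppose its cost is less than $\Theta$. For each $uv\in E$, join the two labels by a shortest path, which has length less than $R$. The union of these paths is one of the graphs $X$. Its image in $Y(P)$ is a host of treewidth at most $r$ and cost less than $\Theta$, a contradiction. Thus $\mathcal T_G\ge\Theta$. ∎

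## Appendix B. General targets and lower bounds

From now on, $\mathcal H$ is a proper minor-closed class whose excluded minors are all 3-connected. There are finitely many of them [23]. Examples are planar graphs and graphs of treewidth at most $r\ge2$. Such a class contains all $K_4$-minor-free graphs and is closed under gluing at a vertex. Loops and parallel edges are ignored when testing membership.

**Theorem 4.**

1. *If $\operatorname{dep}_{\mathcal H}(G)\ge2m\ge2$, then $G$ has a connected minor $G'$ with at most $C^m$ vertices and $\delta_{\mathcal H}(G')\ge m/C$, where $C=C(\mathcal H)$.*
2. *If $G$ is $K_h$-minor-free, then*
$$
\delta_{\mathcal H}(G)\le C_h\big(1+\operatorname{dep}_{\mathcal H}(G)\big)\log^{2/3}n\,(\log\log n)^2 .
$$

A class of bounded depth excludes some $K_h$. So Theorem 2 follows from Theorems 1 and 4 and the $O(\log n)$ bound.

For the lower bounds, fix a finite list of pieces. Suppose each has a height function that is $0$ and $1$ at the poles. A piece may have one *rung*, which joins two non-pole vertices of equal height. All other edges are *ordinary*, and must lie on str\-ictly increasing pole-to-pole paths. Let $G_0$ be an edge. Let $G_{m+1}$ be any listed piece with each ordinary edge replaced by two graphs of type $G_m$ in series.

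**Lemma 1.** *We have $\delta_{\mathcal H}(G_m)=\Omega(\sqrt m)$. If there are no rungs, then $\delta_{\mathcal H}(G_m)=\Omega(m)$.*

*Proof.* In each piece, average the increasing paths to get a unit flow. Let $a>0$ bound from below the flow $\varphi_f$ and the height difference $\Delta_f$ of every ordinary edge $f$. Fix $0<\varepsilon\le a$ and put $\eta=a/100$.

Give the whole graph the scale $(\lambda,\kappa)=(1,1)$. In a copy of scale $(\lambda,\kappa)$, give the two copies replacing $f$ the scale $(\lambda\Delta_f/2,\kappa\varphi_f)$. Give the rung length $\varepsilon\lambda$ and weight $\varepsilon\kappa$. A copy of $G_0$, called a *bottom edge*, gets length $\lambda$ and weight $\kappa$. On each level $\sum\lambda\kappa=1$. Hence $\sum c_e\ell_e\le1+m\varepsilon^2$, and the sum equals $1$ if there are no rungs.

The heights combine into a 1-Lipschitz function on $G_m$. In a copy of scale $(\lambda,\kappa)$, the bottom weights form a flow of value $\kappa$ along increasing paths.

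Fix a host $H\in\mathcal H$ and write $d_H(uv)=d_H(\phi u,\phi v)$. We claim that each copy of a piece $N$ satisfies one of the following.

- Its rung $e$ has $d_H(e)\ge\eta\lambda$.
- Its bottom edges with $d_H(e)\ge\eta\varepsilon\lambda$ have total weight at least $a\kappa$.

Otherwise, each ordinary edge $f$ is represented by an increasing path $P_f$ whose edges all have $d_H(e)<\eta\varepsilon\lambda$. Together with the rung, these paths form a subdivision of $N$. This subdivision is isometric in $G_m$. To see this, project the graph replacing $f$ onto $P_f$ by height, and project everything outside the copy onto one increasing pole-to-pole path by truncated height.

Split each $P_f$ into three subpaths of length at least $a\lambda/4$. Let $X_v$ be the union of the end subpaths at $v$. These sets are at mutual distance at least $\varepsilon\lambda/4$. The middle subpaths and the rung are at distance at least $a\lambda/4$ from one another and from the nonincident $X_v$. Replace all their edges by shortest paths in $H$. Since $H$ contracts no distance, separated sets remain disjoint. So $N$ is a minor of $H$, a contradiction.

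The scales $\lambda$ of the copies containing a given bottom edge decrease by a factor of at least $2$ per level. The values $\eta\varepsilon\lambda$ that are at most $d_H(e)$ therefore sum to at most $2d_H(e)$. Summing the claim over all copies gives
$$
2\operatorname{cost}(H)\ge a\eta\varepsilon m .
$$
Take $\varepsilon=a/\sqrt m$, or $\varepsilon=a$ if there are no rungs. ∎

*Proof of Theorem 4, part 1.* In a piece, take a minimal model of an excluded minor. The model is 2-connected, and the poles reach it by two disjoint paths. Contract these paths and the branch sets. If the paths arrive in the same branch set, retain one edge between their ends. The result is a piece of bounded size.

Every piece also reduces to a two-edge path between its poles. Applying the two reductions on alternate levels gives a graph $G_m$ without rungs. Heights are supplied by $st$-numberings [24], and Lemma 1 applies. ∎

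*Proof of Theorem 3.* Give the ends of the rung equal heights, with no other ties. The graph $W_m$ has $2^{O(m)}$ vertices, so Lemma 1 and Theorem 1 give the lower bound.

If every rung of $W_m$ is deleted or contracted, the result has treewidth at most $r$. Indeed, it is a subgraph of a clique-sum, along edges, of triangles and copies of $K_{r+1}$ and of $K_{r+2}$ minus an edge.

Now suppose $W_m$ has as a minor the graph obtained by subdividing each edge of some $K$ once. Each edge of $K$ is represented by a path with at least two edges. The rungs form a matching, so this path has an edge that is not a rung. Contracting the rest of each path shows that $K$ has treewidth at most $r$. An expansion of depth $2$ contains such a subdivision of a piece, so $\operatorname{dep}_r(W_m)\le1$. ∎

## Appendix C. Proof of Theorem 4, part 2

Implicit constants depend only on $h$. We use three known facts. They hold, with some $\beta=\beta(h)$, for $K_h$-minor-free graphs with nonnegative lengths and every $\Delta>0$.

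- **(F1)** There is a random partition into connected induced subgraphs of diameter at most $\Delta$ that cuts each edge $e$ with probability at most $\beta|e|/\Delta$ [25, Theorem 3].
- **(F2)** There is a coloring with at most $\beta$ colors in which every monochromatic sequence of vertices with consecutive distances at most $\Delta$ has diameter at most $\beta\Delta$ [26].
- **(F3)** The underlying simple graph has an orientation with out-degrees at most $\beta$ [27].

### A. Ranks

A *bead* is a subgraph that is a single edge or is 2-connected. A *beaded model* of an excluded minor $K$ consists of pairwise disjoint trees $X_v$, for $v\in V(K)$, and pairwise disjoint beads $B_f$, for $f\in E(K)$. The bead $B_{uv}$ meets the trees in exactly two *attachments*, one in $X_u$ and one in $X_v$. Every leaf of a tree is an attachment. The union of a beaded model is 2-connected.

Every bead has *rank* at least $0$. A bead has rank at least $m+1$ if it contains a beaded model whose beads all have rank at least $m$.

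**Lemma 2.** *Every bead of $G$ has rank at most $4\operatorname{dep}_{\mathcal H}(G)+3$.*

*Proof.* Let $\mathcal J$ be a family of networks, closed under exchanging poles. A bead *forces* $\mathcal J$ if, for any two distinct vertices $x,y$, it has a minor in $\mathcal J$ with $x$ and $y$ in the branch sets of the two poles. By Menger's theorem, this property passes to 2-connected supergraphs. Let $\mathcal J^2$ consist of the series compositions of two members of $\mathcal J$. Suppose that all beads of rank at least $m$ force $\mathcal J$.

*Step 1: rank $m+1$ forces $\mathcal J^2$.* A cycle of $K$ gives a ring of at least three disjoint beads joined by paths. It suffices to treat $x,y$ in this ring.

If they lie in one bead, join them disjointly to its attachments and use two other beads. Otherwise, take a cycle through $x$ and $y$ that crosses each bead in a path between its attachments. One of its two $x$–$y$ arcs meets at least two beads in nontrivial paths. Replace two such paths by minors in $\mathcal J$.

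*Step 2: rank $m+2$ forces the networks obtained from some network $N$ with $N+st\notin\mathcal H$ by replacing its edges with members of $\mathcal J$.* Take $x,y$ in a beaded model whose beads force $\mathcal J^2$. If both lie in $B_f$, join them disjointly to its attachments and use $N=K-f$.

Otherwise each bead contains at most one of $x,y$. In each bead choose a minor in $\mathcal J^2$ between the attachments, with branch sets covering the bead. Contract one of its two halves, choosing a half that contains $x$ or $y$ if there is one. Now $x$ and $y$ sit at distinct vertices of the trees.

If these lie in different trees, contract all trees and use $N=K$. If they lie in one tree, first delete an edge between them. This gives a network $N$ for which contracting $st$ in $N+st$ yields $K$.

*Step 3.* Apply Step 2 twice. The outer network has a cycle, since $N+st$ has a $K_4$ minor. After its edges are replaced by the inner networks $N'$, it contains some $N'+s't'$ as a minor, and so is a piece. Every bead forces a single edge. By induction, rank $4m$ forces an expansion of depth $m$. ∎

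### B. Eliminating exceptional edges

For a set of edges in a located graph, put $\operatorname{vol}(F)=\sum_{e\in F}c_e|e|$. If the edge set is $F\sqcup U$, an *$F$-minor* is a minor in which every edge of $U$ has been deleted or contracted.

**Lemma 3.** *Let $M$ be a $K_h$-minor-free located graph with edge set $F\sqcup U$, all of whose $F$-minors lie in $\mathcal H$. Suppose its locations, together with a point $z$, have diameter at most $D$. Let $L\ge30$ and $k=\ln L$. Then $M$ has a host in $\mathcal H$ of cost*
$$
O\Big(k\operatorname{vol}(F)+k^2L^2\sum_{e\in U}c_e\big(|e|+2^{-L}D\big)\Big),
$$
*with a root located at $z$ that is within host distance $O(D)$ of every vertex of $\phi(V(M))$.*

*Proof.* We modify a working graph and pay fees. We maintain the following invariant: any host in $\mathcal H$ of the working graph gives a host of $M$ in $\mathcal H$ whose cost is larger by at most the fees paid. We track
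$$
\Psi=\text{fees}+k\operatorname{vol}(F).
$$
Edges of weight zero are kept and loops are discarded. Only edges of $U$ are otherwise deleted or contracted, so the working $F$-graph stays in $\mathcal H$.

*Two operations.* To *reroute* an edge of $U$, delete it and add its weight along an $F$-path between its ends. This needs no fee.

The second operation is a *merge*. Let $xy\in U$ have length at most $s$. Let $C$ contain $x$ but not $y$, with $F[C]$ connected. An *exit* is a pair $(e,u)$ with $e\notin F[C]$ and $u\in C$ an end of $e$. Put
$$
v=\operatorname{vol}(F[C]),\qquad a=\sum_{\text{exits }(e,u)}c_e\big(d_{F[C]}(x,u)+s\big).
$$
Reset the weights on $F[C]$ to zero. For each exit, add $c_e$ along a shortest $u$–$x$ path in $F[C]$. Then contract $xy$, keeping the location of $y$. This changes $\operatorname{vol}(F)$ by at most $a-v$.

The fee for a merge is $v+a$. Given a host of the new graph, attach a copy of the old $F[C]$ by one edge from $x$ to the image of $y$, and map $C$ to this copy. The internal edges cost at most $v$. The exits reach $y$ at total cost $a$, and continue along the paths that received their weights.

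*Choosing $C$.* Put $\Lambda=kL$ and $t=\Lambda s$. Suppose $x\in A$, $y\notin A$, and $F[A]$ has diameter at most $t$. Let $\kappa$ be the total weight of the exits of $A$. We claim that some ball $C$ about $x$ in $F[A]$ gives a merge with
$$
\text{change in }\Psi\ \le\ O(k^2s\kappa).\tag{2}
$$

Let $w(\tau)$ be the weight of the edges of $F[A]$ leaving the ball of radius $\tau$. Put $I(\tau)=\int_0^\tau w$ and $\sigma=\tau+s$. For this ball,
$$
a\le\sigma(w+\kappa),\qquad a-v\le\sigma(w+\kappa)-I.
$$
The second inequality holds because internal edges contribute at most $v$ to $I$, while an edge leaving at $u$ contributes $c_e(\tau-d_{F[A]}(x,u))$. With $\alpha=(k-1)/(k+1)\ge1/2$, the change in $\Psi$ is at most
$$
2a+(k-1)(a-v)\le(k+1)\big[\sigma(w+\kappa)-\alpha I\big].
$$

Let $\theta$ be the infimum of the bracket over $0\le\tau\le t$, and assume $\theta>0$. Put $S=t+s$. Since $w(t)=0$, we have $I(t)\le2S\kappa$. Almost everywhere,
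$$
(I\sigma^{-\alpha})'\ge\theta\sigma^{-\alpha-1}-\kappa\sigma^{-\alpha}.
$$
Integration gives
$$
\tfrac14\theta s^{-\alpha}\le\big(2+\tfrac{k+1}2\big)\kappa S^{1-\alpha}.
$$
As $(S/s)^{1-\alpha}=(\Lambda+1)^{2/(k+1)}\le e^4$, this proves (2).

*One round.* Suppose some edges of $U$, all of length at most $s$, are designated *ready*. Partition the $F$-graph by (F1) with diameter $t$. The ready edges between parts define a $K_h$-minor-free simple graph, which we orient by (F3).

Declare each part a sender or a receiver by a fair coin. Each sender chooses a uniformly random out-neighbor, if it has one. If that neighbor is a receiver, merge along one ready edge to it, with $A$ the sender and $C$ as in (2). These merges take place in disjoint parts and do not increase one another's exit weights.

Next, reroute all ready edges inside a part or between a merged pair, along $F$-paths of length $O(t)$. Every ready edge disappears in the round with probability at least $1/(4\beta)$.

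The exits of all parts have expected total weight at most $2\beta\operatorname{vol}(F)/t+2c(U)$. Conditional on the working graph, (2) and the rerouting cost give
$$
\mathbb E\Psi_{\rm new}\le\Psi+O\Big(\frac{k^2}{\Lambda}\operatorname{vol}(F)+k\Lambda s\,c(U)\Big)\le\big(1+O(1/L)\big)\Psi+O\big(k\Lambda s\,c(U)\big).\tag{3}
$$

*The stages.* Let $s_j=2^{j-L}D$, and let $J$ be the largest index with $\Lambda s_J\le D$. Then $0\le J\le L$. For each $0\le j\le J$, partition the original $U$-graph by (F1) with diameter $s_j$.

An edge of $U$ is ready at stage $j$ if none of the partitions $j,\dots,J$ cuts it. This fails with probability at most $2\beta|e|/s_j$, where $|e|$ is the original length. All contractions up to stage $j$ stay within parts of partition $j$. So ready edges have current length at most $s_j$.

At stage $j$, run a constant number of rounds with $s=s_j$, enough that each ready edge survives with probability at most $1/4$. Let $p_j$ be the probability that $e$ is present at the start of stage $j$. Then
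$$
s_{j+1}p_{j+1}\le4\beta|e|+\tfrac12s_jp_j,
$$
so $s_jp_j=O(|e|+s_0)$ for $j\le J+1$. There are $O(L)$ rounds in all. By (3), the final expected value of $\Psi$ satisfies the bound in the lemma.

Finally, partition the remaining $F$-graph with diameter $D$. Keep the $F$-edges within parts, and join one vertex of each part to a root at $z$. This host is in $\mathcal H$ and has radius at most $2D$. Its expected cost is $O(\operatorname{vol}(F)+D\,c(U))$, which satisfies the same bound because $D<\Lambda s_{J+1}$.

Undoing a round attaches copies only to receivers, and so increases distances to the root by $O(\Lambda s_j)$. These increases sum to $O(D)$. ∎

### C. Coarsening while keeping the beads

Fix $c$ and $\ell$ on $G$. We may assume $\ell_{uv}=d(u,v)$ on every edge. Choose $L=\lceil C_0\log^{1/3}n\rceil$ with $C_0=C_0(h)$ large, so that $L\ge30$ and $2^L$ exceeds a large multiple of $\log^2n$. Put $\Delta_i=2^{iL}$ for $i\in\mathbb Z$.

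Fix a level $i$, and write $\Delta=\Delta_i$ and $b=\Delta_{i-2}$. Let $d_i$ be the path pseudometric obtained by setting all lengths at most $\Delta/n$ to zero. Then $d_i\le d\le d_i+\Delta$.

Color $V$ by (F2) for $d_i$, at scale $5\Delta$. Give each color $g$ an independent uniform shift $\zeta_g\in[0,\Delta]$. Give each vertex $x$ an independent exponential variable $\xi_x$ of rate $\nu=\ln(2n)/\Delta$. Condition on the event that all $\xi_x\le\Delta$, which has probability at least $1/2$. Define
$$
f_x(u)=d_i(x,u)-\xi_x-\zeta_{\operatorname{color}(x)},\qquad f=\min_xf_x .
$$
The *cell* with center $x$ is $\{u:f_x(u)=f(u)\}$. Almost surely the cells partition $V$. Each cell contains the $d_i$-shortest paths from its vertices to its center.

An edge between two cells is *bad* if a third center $x$ satisfies $f_x\le f+4b$ at one of its ends. Link two cells if their centers have the same color and a non-bad edge of length at most $\Delta$ joins them. The resulting connected unions of cells are the *clusters* of level $i$.

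**Lemma 4.** *The clusters have $d$-diameter $O(\Delta_i)$. An edge $e$ joins different clusters with probability $O(\ell_e/\Delta_i)$, and is bad with probability $O(\ell_e/\Delta_{i+1})$. Neither happens if $\Delta_i\ge n\ell_e$.*

*Proof.* Since $f\le0$, each vertex is within $d_i$-distance $2\Delta$ of its center. Linked centers are within $5\Delta$, and (F2) bounds the diameter. The last assertion follows from the definition of $d_i$.

Suppose $e$ is bad, with a third center at its end $u$. The center of the other end has value at most $f(u)+2\ell_e$ at $u$. Thus the two smallest values $f_x(u)$ differ by at most $\min(2\ell_e,4b)$, and both are within $\max(2\ell_e,4b)$ of the third smallest.

Drop the conditioning on the $\xi_x$, at the price of a factor of $2$. Fix the color shifts, the unordered pair of the two best centers, and all other values. By memorylessness, the two gaps to the third value are independent and have densities at most $\nu$. Hence
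$$
\Pr(e\text{ is bad})=O(\nu^2\ell_eb)=O(\ell_e/\Delta_{i+1}).
$$

If the centers at the ends of $e$ have different colors, then at one end the minima of $f_x$ over two color classes differ by at most $2\ell_e$. Given the $\xi_x$, this has probability $O(\ell_e/\Delta)$. Every other edge between clusters is bad or longer than $\Delta$. ∎

The *parts* of level $i$ form the common refinement of the cluster partitions at all levels $j\ge i$. Locate each part at one of its vertices. For a part $P$ of level $i+1$, define the *layer graph* $M_P$. Its vertices are the level-$i$ parts inside $P$. Its edges are the edges of $G[P]$ that join different parts and are not bad at level $i$. It is a subgraph of the quotient by the level-$i$ clusters, and hence a minor of $G$.

Let $\rho_j(e)$ be the largest rank of a bead that contains $e$ and has $d$-diameter at most $\Delta_j$. Put $\rho_j(e)=-1$ if there is none. Call $e$ *stable at level $i$* if $\rho_{i-2}(e)=\rho_{i+2}(e)$. This notion involves no randomness. By Lemma 2 and monotonicity, each edge is unstable at $O(1+\operatorname{dep}_{\mathcal H}(G))$ levels.

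**Lemma 5.** *If $F$ is the set of edges of $M_P$ that are stable at level $i$, then every $F$-minor of $M_P$ lies in $\mathcal H$.*

*Proof.* Otherwise $M_P$ has a model of an excluded minor $K$ in which each edge $q$ of $K$ is represented by a stable edge $e_q$. Replace each vertex of the model by its whole level-$i$ cluster. In each branch set, connect the cells by a spanning tree of non-bad edges.

Let $E^*$ consist of these tree edges and the $e_q$. Its edges are non-bad and join pairwise different pairs of cells. For $e\in E^*$, let $P_e$ be the path formed by $e$ and by $d_i$-shortest paths from its ends to their centers.

Since $\ell_{e_q}=O(\Delta_{i+1})$, we have $\rho_{i+2}(e_q)\ge0$. By stability, there is a bead $B_q\ni e_q$ of diameter at most $b$ and rank $\rho_{i+2}(e_q)$. Both centers $x$ of $e_q$ satisfy
$$
f_x\le f+2b\quad\text{on }B_q.\tag{4}
$$

We claim that $B_q$ avoids $P_e$ for every $e\in E^*\setminus\{e_q\}$. Suppose $p\in B_q$ lies on the chosen path from an end $u$ of $e$ to its center. Then $f(u)=f(p)+d_i(p,u)$, so the inequality in (4) also holds at $u$. At least one center of $e_q$ is not a center of $e$. Thus $e$ is bad, a contradiction.

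The beads are also pairwise disjoint. If $B_q$ met $B_{q'}$, then (4) would give $f_x\le f+4b$ at the ends of $e_{q'}$, making that edge bad.

Follow $P_{e_q}$ from each of its two centers until it first meets $B_q$. These initial segments, together with the paths of the tree edges, form disjoint connected branch sets. They meet each bead in exactly two attachments. After pruning, we obtain a beaded model of $K$.

Its union is a bead of diameter $O(\Delta_{i+1})$, hence at most $\Delta_{i+2}$. It contains every $e_q$ and has rank greater than $\min_q\rho_{i+2}(e_q)$. This contradicts the definition of $\rho_{i+2}$. ∎

### D. Assembling the host

Apply Lemma 3 to every layer graph $M_P$. Take $U$ to be its unstable edges, $D=O(\Delta_{i+1})$, and $z$ the location of $P$. Identify the root of each host with the image of the corresponding part in the host one level above.

Only finitely many levels matter, since the parts are singletons at low levels and equal $V$ at high levels. All gluings are at single vertices, so the result is a host of $G$ in $\mathcal H$. Each vertex of $G$ is within host distance $O(\Delta_i)$ of the image of its level-$i$ part.

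Consider an edge $e$, and let $i$ be the highest level at which it joins different clusters. If it is bad at that level, its ends are at host distance $O(\Delta_{i+1})$. Otherwise it appears in one layer graph, with length $\ell_e+O(\Delta_i)$, and its ends reach the host of that layer by paths of length $O(\Delta_i)$.

Let $p_i(e)$ and $q_i(e)$ be the probabilities that $e$ joins different clusters and is bad, respectively, at level $i$. By Lemma 4,
$$
\Delta_i\,p_i(e)=O(\ell_e),\qquad
\sum_i\big(\Delta_i\,p_i(e)+\Delta_{i+1}\,q_i(e)\big)=O\Big(\ell_e\Big(1+\frac{\log n}{L}\Big)\Big).
$$
For the second bound, the levels with $\Delta_{i+1}\le\ell_e$ contribute a geometric sum, and those with $\Delta_i\ge n\ell_e$ contribute nothing.

In Lemma 3 we have $2^{-L}D=O(\Delta_i)$. Each level at which $e$ is unstable therefore adds $O(k^2L^2c_e\ell_e)$ in expectation. Altogether,
$$
\mathbb E\operatorname{cost}(H)=O\Big(k\Big(1+\frac{\log n}{L}\Big)+\big(1+\operatorname{dep}_{\mathcal H}(G)\big)k^2L^2\Big)\sum_ec_e\ell_e .
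$$
Since $L=\Theta(\log^{1/3}n)$ and $k=\ln L$, this proves part 2 of Theorem 4. ∎
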